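# Difference-in-differences with two cross-sectional units – Necessary and sufficient conditions for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one treated and one control unit, inference on a treatment effect depends on how much serial dependence the data contain. Koumou and Tsyawo (2024) propose sufficient conditions for the asymptotic normality of their Temporal Difference-in-Differences (T-DiD) estimator under near-epoch dependence on a mixing process. This paper determines exactly which near-epoch and mixing rates guarantee that conclusion. The rates are strictly weaker than the known summability conditions, and they allow an infinite long-run variance. A second necessary and sufficient condition, weaker still, governs the validity of the Newey–West confidence interval. When it fails, every confidence set that adapts to the noise level has zero worst-case asymptotic coverage. The results need neither stationarity nor comparable numbers of pre- and post-treatment periods.

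## 1 Introduction

A researcher who observes only two units must average over time. The T-DiD of Koumou and Tsyawo (2024; hereafter KT) does so by comparing weighted averages of the treated–control gap after and before treatment. Their main result, Theorem 2, states that this estimator is asymptotically normal when the gap has $r>2$ moments and is near-epoch dependent (NED) on an $\alpha$-mixing process. Gaps between economic series are persistent, so it matters where the guarantee ends.

This paper locates that boundary. Let $\nu_m$ and $\alpha_m$ bound the $L_2$-NED and mixing coefficients. Asymptotic normality holds for all designs obeying these bounds *if and only if*

$$
\sum_{m=M}^{M^2}\frac{\nu_m}{\sqrt m}\to0
\qquad\text{and}\qquad
\sum_{m=M}^{M^2}m^{2/(r-2)}\alpha_m\to0
\qquad (M\to\infty).
$$

Both full series may diverge. If near-epoch dependence holds in $L_p$ for some $p>2$, the exact form of the first condition is $\nu_m=o(m^{-1/2})$. For the Newey–West interval under $L_2$-NED, the exact form of the second is $\alpha_m=o(m^{-r/(r-2)})$, and no other standard error can extend this range.

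The benchmark for heterogeneous NED arrays is de Jong (1997), with the matching variance estimation theory in de Jong and Davidson (2000). Both require $\nu_m$ and $\alpha_m$ to be polynomially smaller than $m^{-1/2}$ and $m^{-r/(r-2)}$. The finer criteria of Maxwell and Woodroofe (2000), its non-stationary version in Merlevède, Peligrad, and Utev (2019), and Doukhan, Massart, and Rio (1994) each require a convergent series. The conditions above weaken the NED and mixing requirements simultaneously, go beyond summability, and cannot be weakened again. The gain lies at the critical exponents, which are themselves unimprovable.

The converse results also show that two hypotheses of KT need repair. Their averaged parallel trends condition does not control the bias uniformly over their weights (Remark 2.1). Their mixing size $-r/(r-1)$ is too weak (Proposition 1), and should be de Jong's $-r/(r-2)$. The repaired theorem is a special case of Theorem 2 below, which also removes their conditions on the ratio of sample sizes and on block variances.

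Section 2 describes the setting and characterises identification. Section 3 defines the estimator and its standard error, Section 4 presents the asymptotic theory, and Section 5 concludes. Proofs and a further discussion of the literature are in the supplementary material.

**Notation:** $\|W\|_q$ is the $L_q$-norm of a random variable, and $|a|_q$ is the $\ell^q$-norm of a sequence. Products of sequences are taken termwise. Write $[T]=\{1,\dots,T\}$ and $[-\mathcal T]=\{-\mathcal T,\dots,-1\}$. The symbol $\lesssim$ denotes inequality up to a constant that is fixed along the sequence of designs. A sequence has size $-\phi$ if it is $O(m^{-\phi'})$ for some $\phi'>\phi$. Throughout, $2<r<\infty$ and

$$
b:=\frac r{r-2},\qquad \beta:=\frac{r-2}{2r-2}.
$$

## 2 The Two-unit Baseline Setting

### 2.1 Parameter of interest

The treated and control outcomes $Y_{1,t}$ and $Y_{0,t}$ are observed before treatment, $t\in[-\mathcal T]$, and after it, $t\in[T]$. Let $Y_t(1),Y_t(0)$ be the potential outcomes and $D$ the treatment status. The target is

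$$
ATT_{\omega,T}:=\sum_{t=1}^Tw_T(t)ATT(t),\qquad ATT(t):=\mathbb E[Y_t(1)-Y_t(0)\mid D=1].
$$

The post-treatment weights $w_T$ and the pre-treatment weights $\psi_{\mathcal T}$ are non-random and non-negative, and each set sums to one. Put $\omega_t=w_T(t)$ on $[T]$, $\omega_t=-\psi_{\mathcal T}(-t)$ on $[-\mathcal T]$, and $\omega_t=0$ elsewhere. The effective number of periods is $N:=1/|\omega|_2^2$.

A *design* consists of $(\mathcal T,T)$, the weights, and the law of the potential outcomes. Limits are taken along sequences of designs, with the constants in the assumptions held fixed. A result for every such sequence is therefore uniform over weights and distributions.

**Assumption 1 (Diffuse Weights).** $N\to\infty$, and $|\omega|_\infty\le K/N$ for a constant $K\ge1$.

KT use weights with $w_T\le K/T$ and $\psi_{\mathcal T}\le K/\mathcal T$; call this class $\mathcal W_K$. On it, $(\mathcal T\wedge T)/(2K)\le N\le\mathcal T\wedge T$. Hence Assumption 1 holds whenever $\mathcal T\wedge T\to\infty$, whatever the ratio $T/\mathcal T$.

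### 2.2 Asymptotic identification

Let $X_t:=Y_{1,t}-Y_{0,t}$ and $g_t:=\mathbb E[X_t]-ATT(t)\mathbb 1\{t\ge1\}$. Thus $g_t$ is the gap in mean untreated outcomes, plus any anticipation effect before treatment. Then

$$
\sum_t\omega_t\mathbb E[X_t]=ATT_{\omega,T}+R_\omega,\qquad R_\omega:=\sum_t\omega_tg_t .
$$

**Assumption 2 (Negligible Bias).** $\sqrt N R_\omega\to0$.

Exact parallel trends and no anticipation make $g_t$ constant, so that $R_\omega=0$. To measure departures from this case, let $\bar g_+$ and $\bar g_-$ be the simple averages of $g_t$ over $[T]$ and $[-\mathcal T]$, and define

$$
\Delta:=\min_{c\in\mathbb R}\Big\{\frac1T\sum_{t\in[T]}|g_t-c|+\frac1{\mathcal T}\sum_{t\in[-\mathcal T]}|g_t-c|\Big\}.
$$

**Theorem 1 (Asymptotic Identification).**

(a) *If $K\ge2$, then $\Delta/2\le\sup_{\mathcal W_K}|R_\omega|\le K\Delta$. Hence Assumption 2 holds uniformly on $\mathcal W_K$ if and only if $\Delta=o((\mathcal T\wedge T)^{-1/2})$.*

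(b) *Let $\{g_t\}$ be a fixed sequence with $|\bar g_+-\bar g_-|\lesssim(\mathcal T\wedge T)^{-1/2-\gamma}$ for all $(\mathcal T,T)$ and some $\gamma>0$. Then Assumption 2 holds uniformly over the monotone weights in $\mathcal W_K$.*

**Remark 2.1.** Assumptions 1 and 2 of KT imply the hypothesis of part (b). They therefore suffice for uniform and linearly decreasing weights. They do not suffice for all of $\mathcal W_K$. Take no anticipation, $g_t=0$ before treatment, and $g_t=(-1)^t$ after it. Both of their assumptions hold, yet $w_T(t)\propto2+(-1)^t$ gives $R_\omega\to1/2$.

## 3 Estimation

### 3.1 The T-DiD estimator

The estimator is $\widehat{ATT}_{\omega,T}:=\sum_t\omega_tX_t$. With $U_t:=X_t-\mathbb E[X_t]$,

$$
\widehat{ATT}_{\omega,T}-ATT_{\omega,T}=S_\omega+R_\omega,\qquad S_\omega:=\sum_t\omega_tU_t. \tag{3.1}
$$

Two measures of its dispersion are used:

$$
s_\omega:=\|S_\omega\|_2,\qquad \varsigma_\omega:=\sqrt{\pi/2}\,\|S_\omega\|_1 .
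$$

They coincide for Gaussian data. The second is less sensitive to shocks that are too rare to appear in the sample.

### 3.2 The standard error

For an integer bandwidth $\ell\ge1$, define the seminorm

$$
\langle x\rangle_\ell^2:=\sum_{u,t}\Big(1-\frac{|t-u|}{\ell}\Big)_+x_ux_t=\frac1\ell\sum_{c\in\mathbb Z}\Big(\sum_{c<t\le c+\ell}x_t\Big)^2. \tag{3.2}
$$

The weighted regression of $X_t$ on a constant and $\mathbb 1\{t\ge1\}$ has residuals $\widehat U_t=X_t-\sum_{u:\,ut>0}|\omega_u|X_u$. The Newey and West (1987) standard error of its slope is $\widehat s_\omega:=\langle\omega\widehat U\rangle_\ell$.

Let $h_t:=\mathbb E[\widehat U_t]$ and $H_\omega:=\langle\omega h\rangle_\ell$. This term measures time variation in the mean gap. It is zero under a constant effect, exact parallel trends, and no anticipation.

## 4 Asymptotic Theory

### 4.1 Baseline – Two units

Fix $p\in[2,r]$ and non-increasing sequences $\{\nu_m\}_{m\ge0}$ and $\{\alpha_m\}_{m\ge1}$ in $[0,1]$. Conditions on $U_t$ are imposed only where $\omega_t\neq0$.

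**Assumption 3 (Moments).** $\|U_t\|_r\le C$ for a constant $C$.

**Assumption 4 (Dependence).** There is a base process $\{V_t\}_{t\in\mathbb Z}$, with $\mathcal F_u^t:=\sigma(V_j:u\le j\le t)$, such that

(a) $\|U_t-\mathbb E[U_t\mid\mathcal F_{t-m}^{t+m}]\|_p\le C\nu_m$ for all $m\ge0$;

(b) $|P(F\cap F')-P(F)P(F')|\le\alpha_m$ for all $t\in\mathbb Z$, $m\ge1$, $F\in\mathcal F_{-\infty}^t$, and $F'\in\mathcal F_{t+m}^\infty$.

The base may be non-stationary and may change with the design. KT work with $p=2$.

**Assumption 5 (Non-degeneracy).** $\sqrt Ns_\omega\ge\epsilon$ for a constant $\epsilon>0$.

No upper bound is placed on $\sqrt Ns_\omega$. The results involve four conditions on the rates:

$$
\begin{aligned}
&(\mathrm{NED})&&\lim_{M\to\infty}\sum_{m=M}^{M^2}m^{-1/2}\nu_m=0,
&\qquad&(\mathrm{NED}_0)&&m^{1/2}\nu_m\to0,\\
&(\mathrm{MIX})&&\lim_{M\to\infty}\sum_{m=M}^{M^2}m^{b-1}\alpha_m=0,
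&&(\mathrm{MIX}_0)&&m^{b}\alpha_m\to0 .
\end{aligned}
$$

By monotonicity, each condition on the left implies the one on its right. The main result follows.

**Theorem 2 (Asymptotic Normality).** *The following statements are equivalent.*

(a) *Along every sequence of designs satisfying Assumptions 1–5,*
$$
s_\omega^{-1}\big(\widehat{ATT}_{\omega,T}-ATT_{\omega,T}\big)\xrightarrow{d}\mathcal N(0,1).
$$

(b) *$(\mathrm{MIX})$ holds, together with $(\mathrm{NED})$ if $p=2$, or $(\mathrm{NED}_0)$ if $p>2$.*

Necessity refers to the rates: if (b) fails, some design obeying them is not asymptotically normal. An individual process may of course behave better.

For $p=2$, every $\nu_m=o(m^{-1/2}/\log m)$ is admissible, whereas $\nu_m\asymp m^{-1/2}/\log m$ is not. Likewise, every $\alpha_m=o(m^{-b}/\log m)$ is admissible, whereas $\alpha_m\asymp m^{-b}/\log m$ is not. Dividing both borderline rates by $\log\log m$ gives an admissible pair for which both full series diverge.

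**Remark 4.1.** The window $[M,M^2]$ reflects the moment bound. A shock that occurs in a non-negligible fraction of samples and moves the estimator by a standard error must be spread over at least of order $N^\beta$ periods. Dependence at shorter lags can inflate the variance, but it cannot destroy normality. The relevant lags thus lie between two powers of $N$, and a bounded number of windows covers them.

**Example 1 (Non-summable impulse responses).** Let $X_t=f_t(\sum_{j\ge0}\theta_j\varepsilon_{t-j})$, with uniformly Lipschitz $f_t$ and independent, centred, $L_r$-bounded innovations. The Marcinkiewicz–Zygmund inequality gives Assumption 4 with $p=r$, $\alpha_m=0$, and $\nu_m\propto(\sum_{j>m}\theta_j^2)^{1/2}$. Statement (b) holds whenever $\theta_j=o(1/j)$. This includes $\theta_j\asymp1/(j\log j)$, for which the long-run variance can be infinite.

The next result shows that the mixing condition still matters when the variance is well behaved and the law does not change with $T$.

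**Proposition 1.** *There is a single $L_r$-bounded process $\{X_t\}$, with exact parallel trends and no anticipation, that has the following properties. Each $X_t$ is a function of $V_t$, where $\{V_t\}$ is strictly stationary with $\alpha_m=O(m^{-b})$. Moreover, $s_\omega\asymp|\omega|_2$ uniformly over all weights. Yet, with uniform weights and $\mathcal T=T$, the statistic in Theorem 2(a) does not converge to $\mathcal N(0,1)$.*

This process has mixing size $-r/(r-1)$. It meets all the hypotheses of KT's Theorem 2, including their Assumption 7, because their scaling constants $c_{nt}$ are $O(T^{-1/2})$.

### 4.2 Feasible inference

In practice $s_\omega$ is replaced by $\widehat s_\omega$. A standard error reflects only the shocks that occur in the sample, so non-degeneracy is now stated for $\varsigma_\omega$.

**Assumption 5-Ext.** $\sqrt N\varsigma_\omega\ge\epsilon$ for a constant $\epsilon>0$.

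For the converse, consider uniform weights, $\mathcal T=T$, and the Gaussian model $X_t=\theta\mathbb 1\{t\ge1\}+\sigma\varepsilon_t$ with i.i.d. standard normal $\varepsilon_t$.

**Definition 1 (Scale Adaptivity).** A confidence set $\mathcal C$ computed from $\{X_t\}$ is *scale-adaptive* if, for every $\lambda>0$, there is $z_\lambda<\infty$ such that, in the Gaussian model and for every $\sigma>0$,

$$
\limsup_{T\to\infty}\,\sup_\theta P\Big(\mathcal C\not\subset\big[\theta-z_\lambda\sigma/\sqrt T,\ \theta+z_\lambda\sigma/\sqrt T\big]\Big)\le\lambda .
$$

The definition asks only that the set have the right order of length in the simplest model. The Newey–West interval qualifies for all the bandwidths below.

**Theorem 3 (Feasible Inference).** *Let $p=2$.*

(a) *Suppose $(\mathrm{NED})$ and $(\mathrm{MIX}_0)$ hold, and $N^\beta\lesssim\ell=o(N/\log^2N)$. Under Assumptions 1–4 and 5-Ext,*
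$$
\frac{\widehat{ATT}_{\omega,T}-ATT_{\omega,T}}{\varsigma_\omega}\xrightarrow{d}\mathcal N(0,1)
\qquad\text{and}\qquad
\frac{\widehat s_\omega^{\,2}}{\varsigma_\omega^2+H_\omega^2}\xrightarrow{p}1. \tag{4.1}
$$

(b) *Suppose $(\mathrm{NED})$ and $(\mathrm{MIX})$ hold, and $N^\zeta\le\ell=o(N/\log^2N)$ for some $\zeta>0$. Under Assumptions 1–5, (4.1) holds and $\varsigma_\omega/s_\omega\to1$.*

(c) *Suppose $(\mathrm{NED})$ or $(\mathrm{MIX}_0)$ fails. For every scale-adaptive $\mathcal C$ and every $\lambda>0$, there is a sequence of designs satisfying Assumptions 1–4 and 5-Ext, with $R_\omega=H_\omega=0$, along which*
$$
\limsup P(ATT_{\omega,T}\in\mathcal C)\le2\lambda.
$$

By (4.1), the usual interval has at least nominal asymptotic coverage for any path of effects $ATT(t)$. Its coverage is exact if $H_\omega=o(\varsigma_\omega)$.

Since $\beta<1/2$, the bandwidth $\ell=\lceil\sqrt N\rceil$ works for every $r$. With this choice, the Newey–West interval is asymptotically valid throughout the class if and only if $(\mathrm{NED})$ and $(\mathrm{MIX}_0)$ hold. For example, at $\alpha_m\asymp m^{-b}/\log m$ it remains valid, although standardising by the true $s_\omega$ need not give a standard normal limit.

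### 4.3 Extension – Multiple control units

Suppose a fixed number $J$ of controls is available. Let $\widehat{ATT}_{\omega,\cdot T}$ stack the $J$ estimators, and let $\Omega$ be its covariance matrix.

**Corollary 1.** *Suppose every treated–control pair satisfies Assumptions 1–4, with common weights and a common base. Suppose the eigenvalues of $N\Omega$ are at least $\epsilon^2$. Under statement (b) of Theorem 2,*
$$
\Omega^{-1/2}\big(\widehat{ATT}_{\omega,\cdot T}-\mathbb 1_JATT_{\omega,T}\big)\xrightarrow{d}\mathcal N(0,\mathrm I_J).
$$

## 5 Conclusion

This paper characterises the dependence rates under which the T-DiD is asymptotically normal and those under which its usual confidence interval is valid. Neither characterisation requires a convergent series or a finite long-run variance. Outside the second range, valid inference requires giving up scale adaptivity or imposing further structure on the data.

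---

# Supplementary Material

Section S.1 proves the results of the main text, using the four lemmata of Section S.2. Section S.3 discusses related work. In the sufficiency proofs, rescale so that $C=1$, and set $U_t=0$ wherever $\omega_t=0$.

## S.1 Proofs of main results

### S.1.1 Proof of Theorem 1

**Part (a):** Since $\sum_t\omega_t=0$, one has $R_\omega=\sum_t\omega_t(g_t-c)$ for every $c$. This gives the upper bound.

For the lower bound, let $d_+$ and $d_-$ be the mean absolute deviations of $g_t$ from $\bar g_+$ on $[T]$ and from $\bar g_-$ on $[-\mathcal T]$. Let $\iota_t=\operatorname{sign}(g_t-\bar g_+)$, with average $\bar\iota$ on $[T]$. The two sets of weights $T^{-1}\{1\pm(\iota_t-\bar\iota)/2\}$ lie in $[0,2/T]$ and sum to one. They give $\sum_tw_T(t)g_t=\bar g_+\pm d_+/2$. Making the same construction before treatment and choosing the signs yields

$$
\sup_{\mathcal W_K}|R_\omega|\ge|\bar g_+-\bar g_-|+(d_++d_-)/2\ge\Delta/2 .
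$$

**Part (b):** Assume without loss that $\gamma\le1/2$. The hypothesis makes $\bar g_+$ and $\bar g_-$ Cauchy sequences with a common limit $c$. Letting $\mathcal T\to\infty$ in it gives $|\sum_{t=1}^u(g_t-c)|\lesssim u^{1/2-\gamma}$ for all $u$.

Monotone weights in $\mathcal W_K$ have supremum and total variation at most $K/T$. Summation by parts therefore gives $|\sum_tw_T(t)(g_t-c)|\lesssim T^{-1/2-\gamma}$. The pre-treatment sum is handled in the same way, and $N\le\mathcal T\wedge T$. ∎

### S.1.2 Proof of Theorem 2

**(b) implies (a):** Assumption 1 and $|\omega|_1=2$ give

$$
|\omega|_q\le2KN^{1/q-1},\qquad1\le q\le\infty. \tag{S.1}
$$

Fix $\xi\in\mathbb R$ and put $a=\xi\omega/s_\omega$. By Assumption 5, $|a|_q\lesssim N^{1/q-1/2}$, and $\sum_ta_tU_t$ has standard deviation $|\xi|$. Apply Lemma S.3(b) and (c) with $\ell_0=\lceil N^{\beta/2}\rceil$. It follows that $\mathbb E\exp(i\xi S_\omega/s_\omega)\to e^{-\xi^2/2}$. Since $R_\omega/s_\omega\to0$, (3.1) gives (a).

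**(a) implies (b):** Suppose (b) fails. Take $W_t$, $\mathcal E$, $x$, and $c_0$ from Lemma S.4 with $\lambda=1/4$. Use $\mathcal T=T$, uniform weights, a zero control outcome, no treatment effect, and

$$
X_t=\sigma\varepsilon_t+W_t\mathbb 1\{t\ge1\}. \tag{S.2}
$$

Here the $\varepsilon_t$ are i.i.d. standard normal and independent of the base of $W$.

Adjoining $\varepsilon_t$ to the base does not increase the mixing coefficients. Indeed, integrating out $\varepsilon$ turns the indicators of a past and a future event into $[0,1]$-valued functions of the past and the future of the original base. The covariance of such functions is at most $\alpha_m$ in absolute value.

Hence Assumptions 1–4 hold, with $N=T/2$ and $R_\omega=H_\omega=0$. By conditional Jensen, Assumptions 5 and 5-Ext hold with $\epsilon=\sigma$.

On $\mathcal E$,

$$
\sqrt T\,\widehat{ATT}_{\omega,T}=-\sqrt Tx+\sqrt2\,\sigma Z,
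$$

where $Z$ is standard normal and independent of $\mathcal E$. Also, $\sqrt Ts_\omega\ge c_0$. Choose $\sigma=c_0/6$. With probability at least $\frac34P(|Z|\le2)>0.7$, the standardised estimator then lies in a non-random interval of length less than one.

The standard normal law gives every such interval probability below $0.4$. Weak convergence to a continuous law implies uniform convergence of distribution functions, so (a) fails. ∎

### S.1.3 Proof of Proposition 1

Use the episode construction from the proof of Lemma S.4. Set $\delta=1/16$, $M_j=j!$ for $j\ge2$, and $d_{M_j}=\delta M_j^{-b}$, with $d_L=0$ for all other $L$. The base, with $\varepsilon_t$ adjoined, is strictly stationary. By (S.11), its mixing coefficients are at most $2\delta m^{-b}$.

Let $W^{(j)}$ be the process (S.12) built only from episodes of length $M_j$. Put $T_j=\lceil M_j^{b+1}\rceil$ and $T_1=0$. Define $X_t=\sigma\varepsilon_t$ before treatment, and

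$$
X_t=\sigma\varepsilon_t+W_t^{(j)}\quad\text{for }T_{j-1}<t\le T_j,
$$

where $\sigma$ is chosen as in Section S.1.2 for case (iii) of Lemma S.4.

The processes $W^{(j)}$ are independent and uniformly $L_r$-bounded. The autocovariances of each are non-negative and sum to $\delta$. Consequently,

$$
\sigma^2|\omega|_2^2\le s_\omega^2\le(\sigma^2+\delta)|\omega|_2^2
$$

for all weights.

At $\mathcal T=T=T_j$, the uniformly weighted estimator differs from that of design (S.2), with $W=W^{(j)}$, by a term of $L_2$-norm at most $2\sqrt{\delta T_{j-1}}/T_j=o(T_j^{-1/2})$. The two standardised estimators thus differ by $o_p(1)$, and Section S.1.2 excludes a standard normal limit. ∎

### S.1.4 Proof of Theorem 3

**Part (a):** The proof has five steps.

*Step 1: Truncation.* By $(\mathrm{MIX}_0)$, choose $k_N\to\infty$ so slowly that

$$
k_N\le N^{\beta/2}\qquad\text{and}\qquad k_N^{b+1}\sup_{m>N^{\beta/2}/2}m^b\alpha_m\to0 .
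$$

Put $\kappa=k_NN^{1/(2r-2)}$ and $\ell_0=\lceil N^\beta/k_N\rceil$. Let $\bar U_t$ be $U_t$ clipped to $[-\kappa,\kappa]$ and then centred. Then $\|\bar U_t\|_r\le2$ and $|\bar U_t|\le2\kappa$.

Clipping is 1-Lipschitz, and conditional expectation is the best $L_2$ approximation. Hence $\bar U_t$ is $L_2$-NED with coefficients $\nu_m$, and Lemmata S.1–S.3 apply to $\bar U/2$.

Since $\beta(b-1)=1/(r-1)$, one has $\kappa^2\ell_0^{1-b}\le k_N^{b+1}$. For the truncated variables, the quantity $\mathcal G$ of Lemma S.3 therefore satisfies

$$
\mathcal G(\ell_0)\lesssim\kappa^2\sum_{m>\ell_0/2}\alpha_m\lesssim\kappa^2\ell_0^{1-b}\sup_{m>\ell_0/2}m^b\alpha_m\to0. \tag{S.3}
$$

Moreover, $\mathbb E|U_t-\bar U_t|\le2\kappa^{1-r}=o(N^{-1/2})$. Assumption 5-Ext then gives $\bar s:=\|\sum_t\omega_t\bar U_t\|_2\gtrsim N^{-1/2}$. With $a:=\omega/\bar s$, (S.1) yields

$$
|a|_q\lesssim N^{1/q-1/2}\quad(1\le q\le\infty),\qquad \mathbb E\sum_t|a_t||U_t-\bar U_t|\to0. \tag{S.4}
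$$

*Step 2: Normality.* Lemma S.3(c), applied to $\xi a$ for each $\xi$, gives $\sum_ta_t\bar U_t\xrightarrow{d}\mathcal N(0,1)$. These sums have unit variance, so their first absolute moments converge to $\sqrt{2/\pi}$. By (S.4), $\varsigma_\omega/\bar s\to1$. Together with Assumption 2, this proves the first limit in (4.1).

*Step 3: An operator bound.* Let $\mathcal K$ be the matrix of the quadratic form (3.2). It is positive semi-definite, with unit diagonal, entries in $[0,1]$, and row sums at most $\ell$. Thus $\|\mathcal K\|_{\rm op}\le\ell$ and

$$
\langle x\rangle_\ell\le|x|_1\wedge\sqrt\ell\,|x|_2. \tag{S.5}
$$

Let $\bar\Sigma$ and $\Sigma$ be the covariance matrices of $(a_t\bar U_t)$ and $(a_tU_t)$. If $|x|_2=1$, then $y=\sqrt Nxa$ satisfies $|y|_1\lesssim\sqrt N$ and $|y|_2\lesssim1$. Lemma S.3(a), applied to $y$, gives

$$
\ell\big(\|\bar\Sigma\|_{\rm op}+\|\Sigma\|_{\rm op}\big)\lesssim\ell\log^2N/N\to0. \tag{S.6}
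$$

*Step 4: A law of large numbers for the quadratic form.* Eventually $\ell_0\le\ell\le N$, so $\mathcal G(\ell)\to0$ by (S.3). Lemmata S.2(a) and S.3(b) then give

$$
\operatorname{tr}(\mathcal K\bar\Sigma)=\mathbb E\langle a\bar U\rangle_\ell^2\to1 .
$$

Let $z\sim\mathcal N(0,\mathcal K)$ be independent of the data. The variable $z'\bar\Sigma z$ has mean $\operatorname{tr}(\mathcal K\bar\Sigma)$ and variance

$$
2\operatorname{tr}\{(\mathcal K\bar\Sigma)^2\}\le2\ell\|\bar\Sigma\|_{\rm op}\operatorname{tr}(\mathcal K\bar\Sigma)\to0 .
$$

Hence $z'\bar\Sigma z\xrightarrow{p}1$.

Fix $\xi$. For $q\in\{1,2,r\}$, one has $\mathbb E|za|_q^q\lesssim|a|_q^q$. By Markov's inequality, the weights $\xi za$ satisfy the bounds of Lemma S.3(c) with probability arbitrarily close to one, once the constant $K'$ there is large enough. That lemma is uniform in the weights, and characteristic functions are bounded.

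Conditioning first on the data, and then instead on $z$, therefore gives

$$
\mathbb E\,e^{-\xi^2\langle a\bar U\rangle_\ell^2/2}
=\mathbb E\,e^{i\xi\sum_tz_ta_t\bar U_t}
=\mathbb E\,e^{-\xi^2z'\bar\Sigma z/2}+o(1)\to e^{-\xi^2/2}.
$$

The continuity theorem for Laplace transforms yields $\langle a\bar U\rangle_\ell\xrightarrow{p}1$. By (S.4) and (S.5), also $\langle aU\rangle_\ell\xrightarrow{p}1$.

*Step 5: Residuals.* On each side of treatment, $\widehat U_t=U_t+h_t-m_\pm$, where $m_\pm=\sum_{\pm u>0}|\omega_u|U_u$. Lemma S.3(a) gives $\|m_\pm\|_2\lesssim\log N/\sqrt N$. By (S.5),

$$
\widehat s_\omega/\bar s=\langle aU+ah\rangle_\ell+o_p(1).
$$

The cross term $(aU)'\mathcal K(ah)$ is centred. Its variance is at most $\ell\|\Sigma\|_{\rm op}\langle ah\rangle_\ell^2$, which is $o(1)\langle ah\rangle_\ell^2$ by (S.6). Hence

$$
\widehat s_\omega^{\,2}/\bar s^2=(1+H_\omega^2/\bar s^2)(1+o_p(1)).
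$$

Since $\varsigma_\omega/\bar s\to1$, the second limit in (4.1) follows.

**Part (b):** Take $\bar U=U$, $\bar s=s_\omega$, and $\ell_0=\lceil N^{\zeta\wedge(\beta/2)}\rceil$. Lemma S.3(b) gives $\mathcal G(\ell_0)\to0$, and Assumption 5 gives (S.4). Steps 2–5 apply without change.

**Part (c):** Assume without loss that $\lambda\le1/4$. Use case (i) or (iii) of Lemma S.4, so that $\sqrt Tx\ge c_0$. Consider design (S.2), with $\sigma>0$ so small that $z_\lambda\sigma<c_0$. The true effect is zero.

Conditionally on $\mathcal E$, the data follow the Gaussian model with $\theta=-x$. Zero lies outside $[\theta-z_\lambda\sigma/\sqrt T,\ \theta+z_\lambda\sigma/\sqrt T]$. Definition 1 therefore gives $\limsup P(0\in\mathcal C\mid\mathcal E)\le\lambda$. Adding $P(\mathcal E^c)\le\lambda$ completes the proof. ∎

### S.1.5 Proof of Corollary 1

Fix a unit vector $x\in\mathbb R^J$, and let $y$ be the unit vector in the direction of $\Omega^{-1/2}x$. Write $U_{jt}$ for the centred gap with control $j$. The array $\sum_jy_jU_{jt}$ satisfies Assumptions 3–5, with $C\sqrt J$ in place of $C$. The corresponding combination of biases is $o(N^{-1/2})$.

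The sufficiency argument of Section S.1.2 shows that $x'\Omega^{-1/2}(\widehat{ATT}_{\omega,\cdot T}-\mathbb 1_JATT_{\omega,T})$ is asymptotically standard normal. The Cramér–Wold device gives the result. ∎

## S.2 Supporting Lemmata

In Lemmata S.1–S.3, $\{U_t\}_{t\in\mathbb Z}$ is centred and satisfies Assumptions 3 and 4 with $C=1$. The real sequence $a$ has finite support. Define

$$
S_a=\sum_ta_tU_t,\qquad\sigma_a=\|S_a\|_2,\qquad S(c,L)=\sum_{c<t\le c+L}a_tU_t,
$$

$$
v(L)=\frac1L\sum_{c\in\mathbb Z}\|S(c,L)\|_2^2=\mathbb E\langle aU\rangle_L^2 .
$$

For a centred variable $Y$, put $e(Y)=|\mathbb Ee^{iY}-e^{-\mathbb EY^2/2}|$.

Let $Q_Y$ be the generalised inverse of $y\mapsto P(|Y|>y)$. The covariance inequality of Rio (1993, Theorem 1.1) implies the following. If the square-integrable real variables $Y$ and $Z$ generate $\sigma$-fields with mixing coefficient at most $\alpha$, then

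$$
|\operatorname{cov}(Y,Z)|\le4\int_0^\alpha Q_YQ_Z. \tag{S.7}
$$

Finally, put $G_t(m)=\int_0^{\alpha_m}Q_{U_t}^2$ and define

$$
\mu_{ut}=|a_ua_t|\sqrt{G_u(k)G_t(k)}\quad\text{for }u<t,\text{ where }k=\lceil(t-u)/2\rceil,
$$

$$
\rho(c,L)=\sum_{j=0}^{L-1}\big(|a_{c-j}|+|a_{c+1+j}|\big)\nu_{\lfloor j/2\rfloor}.
$$

The first lemma bounds the cost of joining two adjacent blocks.

**Lemma S.1.** *Let $Y=S(c-L,L)$, $Z=S(c,L)$, and $\rho=\rho(c,L)$. Put*
$$
\mu(c,L)=\sum_{c-L<u\le c<t\le c+L}\mu_{ut},\qquad x=\|Y\|_2^2+\|Z\|_2^2+\rho^2.
$$
*Then, with absolute constants,*
$$
|\operatorname{cov}(Y,Z)|\lesssim\mu(c,L)+\rho x^{1/2},\qquad e(Y+Z)-e(Y)-e(Z)\lesssim\mu(c,L)+\rho x^{1-1/p}.
$$

**Proof.** *Localisation.* For $t=c-j$ or $t=c+1+j$ with $j\ge0$, let

$$
\tilde U_t=\mathbb E\big[U_t\mid\mathcal F_{t-\lfloor j/2\rfloor}^{t+\lfloor j/2\rfloor}\big].
$$

Define $\tilde Y$ and $\tilde Z$ by replacing $U_t$ with $\tilde U_t$. Then $\|Y-\tilde Y\|_p+\|Z-\tilde Z\|_p\le\rho$. Each of $Y,Z,Y+Z,\tilde Y,\tilde Z,\tilde Y+\tilde Z$ has second moment at most $3x$.

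Let $u=c-j$ and $t=c+1+j'$. The variables $\tilde U_{u'}$ with $u'\le u$ are $\mathcal F_{-\infty}^{c-\lceil j/2\rceil}$-measurable. The variables $\tilde U_{t'}$ with $t'\ge t$ are $\mathcal F_{c+1+\lceil j'/2\rceil}^\infty$-measurable. These $\sigma$-fields are at least $\lceil(t-u)/2\rceil$ periods apart.

The identity $\int_0^\alpha Q_W^2=\inf_{y\ge0}\{y\alpha+\mathbb E(W^2-y)_+\}$ and Jensen's inequality give $\int_0^\alpha Q_{\tilde U_t}^2\le\int_0^\alpha Q_{U_t}^2$. By (S.7) and Cauchy–Schwarz, $|\operatorname{cov}(\tilde Y,\tilde Z)|\le4\mu(c,L)$. Replacing $(\tilde Y,\tilde Z)$ by $(Y,Z)$ changes the covariance by at most $\rho\sqrt{3x}$. This proves the first bound.

*Factorisation.* With all indices restricted to the left block, write

$$
e^{i\tilde Y}-1=\sum_u\big(e^{ia_u\tilde U_u}-1\big)\exp\Big(i\sum_{u'<u}a_{u'}\tilde U_{u'}\Big).
$$

Expand $e^{i\tilde Z}-1$ in the same way from the right end of its block, using sums over $t'>t$. The term indexed by $u$ is bounded by $|a_u\tilde U_u|$, and the term indexed by $t$ by $|a_t\tilde U_t|$. Applying (S.7) to their real and imaginary parts gives

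$$
\big|\mathbb Ee^{i(\tilde Y+\tilde Z)}-\mathbb Ee^{i\tilde Y}\,\mathbb Ee^{i\tilde Z}\big|\le16\mu(c,L).
$$

Together with the bound on $\operatorname{cov}(\tilde Y,\tilde Z)$, this yields

$$
e(\tilde Y+\tilde Z)\le e(\tilde Y)+e(\tilde Z)+20\mu(c,L).
$$

*Perturbation.* Let $\chi(y)=e^{iy}-1-iy+y^2/2$ and $\varphi(y)=e^{-y^2/2}-1+y^2/2$. For centred $W$,

$$
e(W)=\big|\mathbb E\chi(W)-\varphi(\|W\|_2)\big|. \tag{S.8}
$$

Both $|\chi'(y)|$ and $|\varphi'(y)|$ are at most $2(|y|\wedge y^2)\le2|y|^{2-2/p}$. For centred $W$ and $W'$, Hölder's inequality therefore gives

$$
|e(W)-e(W')|\le4\|W-W'\|_p\big(\|W\|_2^2+\|W'\|_2^2\big)^{1-1/p}.
$$

Applying this to $(Y,\tilde Y)$, $(Z,\tilde Z)$, and $(Y+Z,\tilde Y+\tilde Z)$ proves the second bound. ∎

The next lemma sums these costs over all positions and all dyadic lengths. For an integer $\ell\ge1$, let $\mathbb D(\ell)=\{\ell,2\ell,4\ell,\dots\}$ and define

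$$
\rho_q(L)=\Big\{\frac1{2L}\sum_c\rho(c,L)^q\Big\}^{1/q},\qquad A(\ell)=\sum_{L\in\mathbb D(\ell)}\rho_2(L),
$$

$$
B(\ell)=\sum_{u<t}\Big(1\wedge\frac{t-u}\ell\Big)\mu_{ut},\qquad\Lambda(\ell)=\sigma_a^2+A(\ell)^2+B(\ell).
$$

**Lemma S.2.** *If $A(\ell)<\infty$, then, with absolute constants,*

(a) $|v(\ell)-\sigma_a^2|\lesssim B(\ell)+A(\ell)^2+\sigma_aA(\ell)$;

(b) $\displaystyle e(S_a)\lesssim\ell\,|a|_r^{r/(r-1)}\{1+\Lambda(\ell)\}+B(\ell)+\sum_{L\in\mathbb D(\ell)}\rho_p(L)\Lambda(L)^{1-1/p}$.

**Proof.** Put $\bar e(L)=L^{-1}\sum_ce(S(c,L))$ and $\bar\mu(L)=(2L)^{-1}\sum_c\mu(c,L)$. Sum Lemma S.1 over $c$, divide by $2L$, and apply Hölder's inequality. The result is

$$
\begin{aligned}
|v(2L)-v(L)|&\lesssim\bar\mu(L)+\rho_2(L)\{v(L)+\rho_2(L)^2\}^{1/2},\\
\bar e(2L)-\bar e(L)&\lesssim\bar\mu(L)+\rho_p(L)\{v(L)+\rho_2(L)^2\}^{1-1/p}.
\end{aligned} \tag{S.9}
$$

A pair $u<t$ enters $\mu(c,L)$ for at most $t-u$ values of $c$, and only if $t-u<2L$. Summing a geometric series gives $\sum_{L\in\mathbb D(\ell)}\bar\mu(L)\le2B(\ell)$.

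For fixed $a$ and $L\to\infty$, there are $L-O(1)$ windows that contain the whole support of $a$, and $O(1)$ that contain part of it. Hence $v(L)\to\sigma_a^2$ and $\bar e(L)\to e(S_a)$.

**Part (a):** Write $A=A(\ell)$, $B=B(\ell)$, and $v^*=\sup_{L\in\mathbb D(\ell)}v(L)<\infty$. Telescoping the first line of (S.9) gives

$$
\sup_{L\in\mathbb D(\ell)}|v(L)-\sigma_a^2|\lesssim B+A^2+A\sqrt{v^*}.
$$

Solving this quadratic inequality yields $v^*\lesssim\sigma_a^2+A^2+B$. Substituting back proves (a).

**Part (b):** By (a), $v(L)+\rho_2(L)^2\lesssim\Lambda(L)$ for $L\in\mathbb D(\ell)$. Telescoping the second line of (S.9) leaves only $\bar e(\ell)$ to bound.

For every $\delta>0$, both $|\chi(y)|$ and $|\varphi(y)|$ are at most $y^2\wedge|y|^3\le\delta y^2+\delta^{2-r}|y|^r$. Also, $\mathbb E|S(c,\ell)|^r\le\ell^{r-1}\sum_{c<t\le c+\ell}|a_t|^r$. By (S.8),

$$
\bar e(\ell)\le2\delta v(\ell)+2\delta^{2-r}\ell^{r-1}|a|_r^r .
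$$

Take $\delta=\ell|a|_r^{r/(r-1)}$. ∎

The third lemma evaluates these bounds for diffuse weights. Let

$$
\eta(x)=\sup_{y\ge x}\,y^{-1/2}\sum_{0\le m\le y}\nu_m,\qquad\mathcal G(\ell)=\sup_t\sum_{\ell/2<m\le N}G_t(m).
$$

Under $(\mathrm{NED}_0)$, $\eta$ is bounded on $[1,\infty)$ and tends to zero.

**Lemma S.3.** *Suppose $(\mathrm{NED}_0)$ and $(\mathrm{MIX}_0)$ hold. Fix $K',\zeta>0$ and let $N\to\infty$. The following statements hold uniformly over sequences with $|a|_1\le K'\sqrt N$ and $|a|_2\le K'$.*

(a) *$A(L)\lesssim\eta(L\wedge N)\{1+\log^+(N/L)\}$ for all $L\ge1$, and $\sigma_a\lesssim\log N$.*

(b) *If $N^\zeta\le\ell\le N$, then $B(\ell)\lesssim\mathcal G(\ell)+o(1)$. Moreover, $(\mathrm{NED})$ implies $A(\ell)\to0$, and $(\mathrm{MIX})$ implies $\mathcal G(\ell)\to0$.*

(c) *Suppose also that $|a|_r\le K'N^{1/r-1/2}$ and $\sigma_a\le K'$, and that $\mathcal G(\ell_0)\to0$ for some integers $\ell_0$ with $N^\zeta\le\ell_0=o(N^\beta)$. Then $e(S_a)\to0$ if $(\mathrm{NED})$ holds. The same is true without $(\mathrm{NED})$ if $p>2$ and $\ell_0\log^2N=o(N^\beta)$.*

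**Proof.** The function $\rho(\cdot,L)$ is the convolution of $|a|$ with a kernel in which each $\nu_m$, $0\le m<L$, appears at most four times. Split this kernel at $m=N$. Young's inequality gives

$$
\rho_q(L)\le4L^{-1/q}\Big\{|a|_q\sum_{m<L,\ m\le N}\nu_m+|a|_1\Big(\sum_{N<m<L}\nu_m^q\Big)^{1/q}\Big\}.
$$

By monotonicity, $\nu_m\le\eta(N)m^{-1/2}$ for $m\ge N$. Thus, whenever $q\ge2$ and $|a|_q\lesssim N^{1/q-1/2}$,

$$
\rho_q(L)\lesssim
\begin{cases}
(L/N)^{1/2-1/q}\,L^{-1/2}\sum_{m<L}\nu_m,&L\le N,\\[2pt]
\eta(N)\,(N/L)^{1/q}\{1+\log(L/N)\},&L>N.
\end{cases} \tag{S.10}
$$

Next, Hölder's inequality gives $G_t(m)\le\alpha_m^{1/b}$. Put $\pi_m=m\,\alpha_{\lceil m/2\rceil}^{1/b}$, which tends to zero. Split the pairs in $B(\ell)$ at the lags $\ell$ and $N$. For lags up to $N$, use $2\mu_{ut}\le a_u^2G_u(k)+a_t^2G_t(k)$. For longer lags, use $\mu_{ut}\le|a_ua_t|\pi_{t-u}/N$. For $1\le\ell\le N$, this gives

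$$
B(\ell)\le|a|_2^2\Big\{\frac1\ell\sum_{m=1}^\ell\pi_m+2\mathcal G(\ell)\Big\}+\frac{|a|_1^2}N\sup_{m>N}\pi_m .
$$

**Part (a):** Summing (S.10) with $q=2$ proves the bound on $A(L)$. Since $G_t(m)\lesssim1/m$, the last display gives $B(1)\lesssim\log N$. Lemma S.2(a) with $\ell=1$ and $v(1)\le|a|_2^2$ now yields $\sigma_a^2\lesssim\log^2N+\sigma_a\log N$. Hence $\sigma_a\lesssim\log N$.

**Part (b):** The bound on $B(\ell)$ follows from the same display. Interchanging the sums in (S.10) gives

$$
A(\ell)\lesssim\eta(N)+\sum_{0\le m\le N}\frac{\nu_m}{\sqrt{m\vee\ell}}\lesssim\eta(\ell)+\sum_{\ell\le m\le N}\frac{\nu_m}{\sqrt m}.
$$

The integers in $(\ell/2,N]$ are covered by a bounded number of windows $[M,M^2]$ with $M>\ell/2$. Thus $(\mathrm{NED})$ implies $A(\ell)\to0$.

For $\mathcal G$, let $I(y)=\{m:\ell/2<m\le N,\ \alpha_m>y\}$, and let $k(y)$ be its cardinality. Then

$$
k(y)^b\le b\sum_{j=1}^{k(y)}j^{b-1}\le b\sum_{m\in I(y)}m^{b-1}.
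$$

Hölder's inequality with exponents $r/2$ and $b$ gives

$$
\sum_{\ell/2<m\le N}G_t(m)=\int_0^1Q_{U_t}(y)^2k(y)\,dy\le\Big(b\sum_{\ell/2<m\le N}m^{b-1}\alpha_m\Big)^{1/b}.
$$

Under $(\mathrm{MIX})$, the right side tends to zero by the same covering.

**Part (c):** Apply Lemma S.2(b) at $\ell_0$. Here $|a|_r^{r/(r-1)}\lesssim N^{-\beta}$ and $B(\ell_0)\to0$.

Under $(\mathrm{NED})$, use that lemma with $p=2$, which is allowed because $L_p$-NED implies $L_2$-NED. The function $\Lambda$ is non-increasing on $\mathbb D(\ell_0)$, and $\Lambda(\ell_0)\lesssim1$. Therefore

$$
e(S_a)\lesssim\ell_0N^{-\beta}+B(\ell_0)+A(\ell_0)\to0 .
$$

If $p>2$, interpolation gives $|a|_p\lesssim N^{1/p-1/2}$. Part (a) gives $\Lambda(L)\lesssim\{1+\log^+(N/L)\}^2$ on $\mathbb D(\ell_0)$. By (S.10), the bound on $\rho_p(L)$ decays geometrically as $L$ moves away from $N$ in either direction, which absorbs the logarithms. Therefore

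$$
e(S_a)\lesssim\ell_0N^{-\beta}\log^2N+B(\ell_0)+\eta(\ell_0)\to0 .\qquad∎
$$

The last lemma supplies the counterexamples.

**Lemma S.4.** *Let $\lambda\in(0,1/4]$. Suppose that (i) $p=2$ and $(\mathrm{NED})$ fails, (ii) $(\mathrm{NED}_0)$ fails, (iii) $(\mathrm{MIX}_0)$ fails, or (iv) $(\mathrm{MIX})$ fails. Then there are constants $C,c_0>0$ and infinitely many $T$ with the following property.*

*There exist centred variables $W_1,\dots,W_T$ satisfying Assumptions 3 and 4, an event $\mathcal E$, both determined by the base, and a number $x\ge0$, such that*
$$
P(\mathcal E)\ge1-\lambda,\qquad W_1=\dots=W_T=-x\ \text{ on }\mathcal E,\qquad\Big\|\frac1{\sqrt T}\sum_{t=1}^TW_t\Big\|_2\ge c_0 .
$$
*In cases (i)–(iii), also $\sqrt Tx\ge c_0$.*

**Proof.** In cases (i)–(iii), it suffices to bound $\sqrt Tx$ from below, because the displayed norm is at least $\sqrt{P(\mathcal E)T}\,x$.

**Case (i):** For some $\delta\in(0,1]$ and infinitely many $M$, one has $\sum_{m=M}^{M^2}\nu_m/\sqrt m\ge2\delta$. Put $T=M^2$ and $d_L=\nu_L-\nu_{L+1}\mathbb 1\{L<T\}$ for $M\le L\le T$, with $d_L=0$ otherwise. Summation by parts gives

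$$
\sum_Ld_L\sqrt L\ge\frac12\sum_{L=M}^T\frac{\nu_L}{\sqrt L}\ge\delta.
$$

Scale the $d_L$ down so that the left side equals $\delta$. Still $\sum_{L>m}d_L\le\nu_m$ for all $m$.

Let $\theta_j=\sum_{L\ge j}d_LL^{-1/2}$ for $j\in[T]$. Then $\sum_j\theta_j=\delta$ and $0\le\theta_j\le\delta/M$. The triangle inequality in $\ell^2$ gives

$$
\Big(\sum_{j>m}\theta_j^2\Big)^{1/2}\le\sum_{L>m}d_L\le\nu_m .
$$

Take i.i.d. Poisson variables $V_t$ with mean $\lambda/(2T)$, and put

$$
W_t=\sqrt T\sum_{j=1}^T\theta_j\Big(V_{t-j}-\frac\lambda{2T}\Big).
$$

Since $\sqrt TV_t$ has variance at most one, Assumption 4 holds. Since $\sqrt T\theta_j\le1$, the variable $|W_t|$ is at most $\lambda/2$ plus a Poisson variable with mean $\lambda/2$. This gives Assumption 3.

Let $\mathcal E=\{V_t=0\text{ for all }|t|<T\}$. Then $P(\mathcal E)\ge1-\lambda$ and $\sqrt Tx=\lambda\delta/2$.

**Case (ii):** For some $\delta\in(0,1]$ and infinitely many $T$, one has $\sqrt T\nu_T\ge\delta$. Take i.i.d. Bernoulli($\lambda$) variables $V_t$, and put $W_t=\delta T^{-1/2}(V_0-\lambda)$. The NED error is zero for $m\ge t$. For $m<t$, it is at most $\delta T^{-1/2}\le\nu_m$. With $\mathcal E=\{V_0=0\}$, one has $\sqrt Tx=\lambda\delta$.

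*The episode construction.* Let $\{d_L\}_{L\ge1}$ be non-negative and summable. Take independent Poisson variables $\Pi_{u,L}$, $u\in\mathbb Z$, with means $d_L/L$. The variable $\Pi_{u,L}$ counts episodes that occupy the periods $u,\dots,u+L-1$. The base $V_t=(\Pi_{t-j,L})_{L\ge1,\,0\le j<L}$ is strictly stationary.

Let $\Xi$ collect the counts of episodes that cover both $t$ and $t+m$. Then $P(\Xi\ne0)\le\sum_{L>m}d_L$. Given $\Xi$, the $\sigma$-fields $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+m}^\infty$ are independent. A $[0,1]$-valued function of $\Xi$ has variance at most $P(\Xi\ne0)$. Hence, for a past event $F$ and a future event $F'$,

$$
|P(F\cap F')-P(F)P(F')|=\big|\operatorname{cov}\big(P(F\mid\Xi),P(F'\mid\Xi)\big)\big|\le\sum_{L>m}d_L. \tag{S.11}
$$

Now suppose that $d_L$ is supported on $[M,T]$ and $\sum_Ld_LL^b=\delta\le1$. Put

$$
W_t=\sum_LL^{1/(r-2)}\sum_{j=0}^{L-1}\Big(\Pi_{t-j,L}-\frac{d_L}L\Big). \tag{S.12}
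$$

This is a function of $V_t$, so its NED error is zero.

Before centring, $W_t$ is a sum of a Poisson number $\mathcal J$ of i.i.d. heights. The number has mean $d_*=\sum_Ld_L\le1$, and the heights have $r$-th moment $\delta/d_*$. The $r$-th moment of the sum is therefore at most $\mathbb E[\mathcal J^r]\,\delta/d_*\lesssim1$. This gives Assumption 3.

Let $\mathcal E$ be the event that no episode meets $[T]$. For each $L$, fewer than $2T$ starting dates lead to such a meeting. Therefore

$$
P(\mathcal E^c)\le2T\delta M^{-b-1},\qquad x=\sum_Ld_LL^{1/(r-2)}. \tag{S.13}
$$

For each $L$, the lengths of the corresponding overlaps with $[T]$ sum to $LT$. Their squares thus sum to at least $L^2T/2$. Since $1+2/(r-2)=b$,

$$
\Big\|\frac1{\sqrt T}\sum_{t=1}^TW_t\Big\|_2^2\ge\frac12\sum_Ld_LL^b=\frac\delta2. \tag{S.14}
$$

**Case (iii):** For some $\delta\in(0,\lambda/4]$ and infinitely many $M$, one has $M^b\alpha_M\ge\delta$. Take $d_M=\delta M^{-b}$, all other $d_L=0$, and $T=\lceil M^{b+1}\rceil$. By (S.11), Assumption 4(b) holds. By (S.13), $P(\mathcal E^c)\le4\delta\le\lambda$ and

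$$
\sqrt Tx\ge\delta M^{(1-b)/2+1/(r-2)}=\delta .
$$

**Case (iv):** For some $\delta\in(0,1]$ and infinitely many $M$, one has $\sum_{m=M}^{M^2}m^{b-1}\alpha_m\ge\delta$. Put $T=M^2$ and $d_L=\alpha_L-\alpha_{L+1}\mathbb 1\{L<T\}$ for $M\le L\le T$. Since $L^b-(L-1)^b\ge L^{b-1}$, summation by parts gives $\sum_Ld_LL^b\ge\delta$. Scale the $d_L$ down to obtain equality.

Then $\sum_{L>m}d_L\le\alpha_m$, so (S.11) gives Assumption 4(b). By (S.13), $P(\mathcal E^c)\le2M^{1-b}$, which is at most $\lambda$ for large $M$. The bound (S.14) completes the proof. ∎

## S.3 Further discussion of the literature

The closest sharp results concern purely mixing data. For stationary sequences, Merlevède and Peligrad (2000) reach the critical mixing rate by normalising with the mean absolute value of the sum. The use of $\varsigma_\omega$ in Theorem 3 follows them. For non-stationary mixing arrays, Rio (1995) gives a quantile criterion that is close to the sufficiency of $(\mathrm{MIX})$ when $\nu_m=0$, under a further condition on the variances of partial sums. Neither result covers near-epoch dependence or kernel studentisation.

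For general square-integrable stationary sequences, Peligrad and Utev (2005), Volný (2009), and Dedecker (2015) show that conditions of Maxwell–Woodroofe or McLeish type are essentially optimal. Theorem 2 passes that barrier by using the NED structure and the moment of order $r>2$, and by normalising with $s_\omega$. Lu, Wang, and Zhang (2026) obtain Berry–Esseen bounds for non-stationary NED sequences, assuming an independent base and summable $\nu_m$. No convergence rate is claimed here. The trending moments allowed by de Jong (1997) are also outside the present setting, as they are outside that of KT.

Several tools have earlier sources. Lemma S.1 is an NED analogue of the characteristic function inequality of Newman (1980). The dyadic recursion in Lemma S.2 is in the spirit of Peligrad and Utev (2005). The multipliers in Section S.1.4 are those of the dependent wild bootstrap of Shao (2010), used here only as a proof device. The upward bias of kernel estimators under heterogeneous means, represented by $H_\omega$, is known; see Gallant and White (1988) and Yap (2026).

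Finally, counterexamples built from rare long excursions go back to Davydov (1973) and Doukhan, Massart, and Rio (1994). Herrndorf (1983) shows that a linearly growing variance does not ensure normality under mixing. The argument for Theorem 3(c) follows the idea of Bahadur and Savage (1956).
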